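# Monitoring with One Division: Volterra Quotients for Bounded-Bandwidth Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** What order does a Volterra model of a temporal logic monitor need? A single Volterra series can need order proportional to $1/\varepsilon$ to reproduce robustness within $\varepsilon$. We show that one division removes this barrier when the sensors are smooth enough. We work with bounded past-time formulas built from linear measurements, and with signals of amplitude at most 1. Every such monitor is within $\varepsilon$ of a quotient of two Volterra series. Their order is polynomial in $\log(1/\varepsilon)$, the product of horizon and essential bandwidth, the formula length, and $2^h$, where $h$ is the nesting depth of Since. For a fixed formula with band-limited or Gaussian measurement kernels, the order is $O(\log^\kappa(1/\varepsilon))$ with an absolute constant $\kappa$. We also prove a converse for kernels of non-zero mean: all formulas over the kernel have polylogarithmic order if and only if its essential bandwidth is polylogarithmic in $1/\varepsilon$. Behind a first-order low-pass sensor, a formula with two temporal operations needs order at least $c/\varepsilon$, even with division, and even to get only the verdict right at margin $\varepsilon$.

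## 1 Introduction: The Price of Treating a Monitor as a Filter

A runtime monitor for an analog signal sits behind sensors, filters and codecs, and it is useful to describe all of them in one language. Basnet and Abbas [1] proposed Volterra series for this purpose. They replaced the instantaneous atoms of Signal Temporal Logic (STL) by measurements through integrable kernels, obtaining Bounded-Bandwidth STL (BB-STL). They then showed that its robustness monitors have Volterra approximations. Their argument selects a series for each bound on amplitude and slope, and does not estimate its order. Their procedure for computing the series omits the Since operation.

How far can this approximation be improved? For a single series there is a classical obstruction. Along a suitable line of inputs $ux_0$, the robustness of "Once $p$" is a multiple of $|u|$, and approximating $|u|$ within $\varepsilon$ takes degree about $1/\varepsilon$. Newman [2] showed that a rational function needs only degree about $\log^2(1/\varepsilon)$. This suggests dividing one Volterra series by another. However, a monitor takes maxima and minima over a continuum of times, at locations that move with the input. Newman's theorem does not apply to such an operator.

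We show that the success of division depends on the bandwidth of the atoms. For bounded past-time formulas without the constant True, on signals of amplitude at most 1, we prove:

- **A construction** of Volterra quotients for all formulas, including those with Since (Theorem 1). For a fixed formula with the Gaussian kernels used in the experiments of [1], the order is polylogarithmic in $1/\varepsilon$. The exponent does not depend on the formula.
- **A converse.** For a kernel of non-zero mean, polylogarithmic order for all formulas is equivalent to polylogarithmic essential bandwidth (Theorem 2 and Corollary 1).
- **An example** in which division does not break the $1/\varepsilon$ barrier: "Once Historically $p$" behind a first-order low-pass filter (Theorem 3).

These results concern the order of the models. We do not claim that the construction is numerically practical.

*Related Work.* The closest work is [1], which builds on the qualitative approximation theorem of Boyd and Chua [3]. Rational input-output models are an established tool in system identification [4].

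Telgarsky [5] approximates a ReLU network with $k$ layers of $m$ nodes by a rational function of degree $(m\log(k/\varepsilon))^{O(k)}$. A sampled monitor is such a network. But a uniform grid needs about $\varepsilon^{-1/2}$ samples to find the peak of even a sinusoid within $\varepsilon$, so this route gives no polylogarithmic bound. Boullé, Herremans and Huybrechs [6] obtain root-exponential rational approximation for certain bivariate functions with singularities at known locations. In our setting the number of variables grows with the accuracy, and the degree must stay polynomial in that number.

Our proofs borrow several techniques. The rational step function is a variant of Newman's, and its use for Boolean combinations of inequalities follows Beigel, Reingold and Spielman [7]. Computing through symmetric functions of unknown roots is classical; Andrews and Wigderson [8] use it to obtain shallow arithmetic circuits. The propagation of truth intervals follows Maler and Nickovic [9]. The lower bounds count sign changes along a one-parameter family, in the manner of Minsky and Papert [10].

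## 2 Preliminaries: BB-STL and Volterra Quotients

*Terminology.* A *signal* is a continuous function $x:\mathbb R\to[-1,1]$. No bound on its slope or support is assumed. A *kernel* is a real function $f$ with $0<\|f\|_1\le1$, and $F$ is its Fourier transform. We write $\|\cdot\|$ for the supremum norm and $\mathrm i=\sqrt{-1}$. Logarithms are to base 2, and $0<\varepsilon\le1/4$.

We use two standard inequalities [11].

- *Markov:* a real polynomial $g$ of degree $n$ satisfies $|g'|\le n^2Y^{-1}\max_{[-Y,Y]}|g|$ on $[-Y,Y]$.
- *Bernstein:* a bounded function $y$ with spectrum in $[-\Omega,\Omega]$ satisfies $\|y'\|\le\Omega\|y\|$.

### 2.1 Formulas and Robust Semantics

Formulas are built from atoms $p_f$ using $\neg$, $\wedge$, $\vee$, Once ($\mathsf O_I$), Historically ($\mathsf H_I$) and Since ($\mathsf S_I$), where $I=[a,b]\subset[0,\infty)$. As in the approximation results of [1], the constant True is excluded.

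The robustness of an atom is the *measurement* $\rho_{p_f}(x)=f*x$. (Our kernel is the time reversal of the one in [1].) Negation, conjunction and disjunction act as $-$, $\min$ and $\max$. Omitting $x$,

$$
\rho_{\mathsf O_I\psi}(t)=\sup_{t'\in t-I}\rho_\psi(t'),\qquad 
\rho_{\mathsf H_I\psi}(t)=\inf_{t'\in t-I}\rho_\psi(t'),
$$

$$
\rho_{\psi_1\mathsf S_I\psi_2}(t)=\sup_{t'\in t-I}\min\Big\{\rho_{\psi_2}(t'),\ \inf_{t''\in(t',t]}\rho_{\psi_1}(t'')\Big\}.
$$

The Boolean semantics reads $\sup$ as "there exists" and $\inf$ as "for all". Robustness takes values in $[-1,1]$. It is positively homogeneous, so signals of amplitude $M$ are handled by replacing $\varepsilon$ with $\varepsilon/M$.

We write $|\varphi|$ for the number of nodes in the syntax tree, and $h$ for the largest number of Since operations on a branch. A *horizon* is a number $T>0$ that bounds the sum of the upper endpoints $b$ along every branch. The value at time 0 depends only on the measurements over $[-T,0]$.

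### 2.2 Volterra Quotients

A Volterra series of order $N$ is an operator

$$
\mathcal Ax(t)=a_0+\sum_{n=1}^N\int_{\mathbb R^n}a_n(\tau_1,\dots,\tau_n)\prod_{j=1}^n x(t-\tau_j)\,d\tau .
$$

Our construction produces integrable $a_n$. Our lower bounds also allow finite measures, such as the Dirac kernels of [1].

**Definition 1.** The *quotient order* $N(\varphi,\varepsilon)$ is the least $N$ for which there are series $\mathcal A,\mathcal B$ of order $N$ such that, for all signals $x$ and times $t$,

$$
\mathcal Bx(t)>0,\qquad \left|\frac{\mathcal Ax(t)}{\mathcal Bx(t)}-\rho_\varphi(x)(t)\right|<\varepsilon .
$$

The *verdict order* $N_\pm(\varphi,\varepsilon)$ is the least order of a series that is positive whenever $\rho_\varphi\ge\varepsilon$ and negative whenever $\rho_\varphi\le-\varepsilon$.

Taking the numerator of a quotient shows that $N_\pm(\varphi,\varepsilon)\le N(\varphi,\varepsilon)$.

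### 2.3 Essential Bandwidth

**Definition 2.** The *essential bandwidth* $\Omega_f(\varepsilon)$ is the infimum of the $\Omega$ such that $\|f-g\|_1\le\varepsilon$ for some real $g\in L^1$ with spectrum in $[-\Omega,\Omega]$. We write $\Omega_\varphi(\varepsilon)$ for its maximum over the atoms of $\varphi$.

This quantity is always finite, and it is bounded in $\varepsilon$ for a band-limited kernel. The Favard–Akhiezer–Krein inequality [11] bounds the best error $\|f-g\|_1$ by $\frac\pi2\Omega^{-k}\|f^{(k)}\|_1$. Taking $k=\lceil\log(2/\varepsilon)\rceil$ gives

$$
\|f^{(k)}\|_1\le(Ck^s)^k\ \text{ for all }k\ge1
\quad\Longrightarrow\quad
\Omega_f(\varepsilon)=O(\log^s(1/\varepsilon)). \tag{1}
$$

Gaussians satisfy (1) with $s=1/2$. The causal bump $\exp(-1/(t(1-t)))$ on $(0,1)$ satisfies it with $s=2$.

## 3 Rational Functions That Locate Switching Times

An atom changes truth value at real zeros of its measurement. We will model measurements by polynomials, so we need to locate the real roots of a polynomial by rational functions of its coefficients.

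### 3.1 Sizes and Fractions

Let $\lambda\ge2$ be an integer parameter. The word *poly* denotes a quantity bounded by $\lambda^C$ for an absolute constant $C$, which may change between occurrences.

A polynomial $P$ in any number of variables has *size* at most $\lambda$ if $\deg P\le\lambda$ and $|P|\le2^\lambda$ on the complex unit polydisc. The maximum principle gives

$$|P(z)|\le2^\lambda\max(1,\|z\|)^\lambda .$$

Hence poly size is preserved by sums and products of poly many terms, and by one composition. By Cauchy's estimates, a polynomial of poly size is $2^{\rm poly}$-Lipschitz on a polydisc of radius $2^{\rm poly}$.

*Fact.* Let $\alpha_1,\dots,\alpha_n$ be the roots of $t^n+c_1t^{n-1}+\dots+c_n$. A polynomial in $(\alpha,c)$ of size at most $\lambda$ that is symmetric in $\alpha$ equals a polynomial in $c$ of size at most $2\lambda$.

Indeed, rewriting in elementary symmetric polynomials does not increase degree, and $\|c\|\le1$ implies $\|\alpha\|\le2$.

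A *fraction* of size at most $\lambda$ is a quotient $A/B$ of real polynomials of size at most $\lambda$, with $B\ge1$ at every real point. Substituting poly many fractions of poly size into a fraction of poly size gives another one, by clearing denominators. We will nest this operation only an absolute constant number of times.

For an integer $\mu\ge2$, put

$$
P(u)=\prod_{j=-\mu}^{\mu}(u+2^j)^\mu,\qquad H_\mu(u)=\frac{P(u)^2}{P(u)^2+P(-u)^2}.
$$

Since $P(|u|)\ge P(0)=1$, this is a fraction of size $O(\mu^3)$ with values in $[0,1]$. If $2^{-\mu}\le u\le2^\mu$, all the ratios $|u-2^j|/(u+2^j)$ are at most 1, and one is at most $1/3$. Together with $H_\mu(-u)=1-H_\mu(u)$, this gives

$$
|H_\mu(u)-\mathbf 1_{u>0}|\le2^{-\mu}\qquad\text{for }2^{-\mu}\le|u|\le2^\mu. \tag{2}
$$

**Lemma 1.** *Let $1\le k\le n\le\lambda$. There is a fraction of poly size, with symmetric numerator and denominator, that is within $2^{-\lambda}$ of the $k$-th largest of $a_1,\dots,a_n$ on $[-2^\lambda,2^\lambda]^n$.*

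*Proof.* Let $\mu=3\lambda+2$, $\eta=2^{-\mu}$ and $H=H_\mu$. Define

$$
U_i=\sum_jH(a_j-a_i+2\eta),\qquad V_i=\sum_jH(a_j-a_i-2\eta),
$$

$$
w_i=H(U_i-k+\tfrac12)\,H(k-\tfrac12-V_i),\qquad M=\frac{\sum_iw_ia_i}{\eta+\sum_iw_i}.
$$

Let $a$ be the $k$-th largest entry. Since $n\eta\le1/4$, (2) gives the following.

- If $a_i=a$, then $U_i\ge k-n\eta$ and $V_i\le k-1+n\eta$, so $w_i\ge1/2$.
- If $a_i>a+3\eta$, then $U_i\le k-1+n\eta$, so $w_i\le\eta$.
- If $a_i<a-3\eta$, then $V_i\ge k-n\eta$, so $w_i\le\eta$.

Therefore $|M-a|\le3\eta+2(n\eta2^{\lambda+1}+\eta2^\lambda)\le2^{-\lambda}$.

Clearing denominators and scaling by $1/\eta$ makes $M$ a fraction of poly size. As $M$ is a symmetric function, we may average its numerator and its denominator over all permutations. ∎

Lemma 1 lets us *vote*. Take poly many fractions of poly size on a real box of radius $2^{\rm poly}$. Their values are bounded by $2^{\rm poly}$, so their approximate median is a fraction of poly size. At each point of the box, it is within any prescribed distance $2^{-\rm poly}$ of every interval that contains more than half of their values.

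### 3.2 How Can a Rational Function Tell That a Root Is Real?

If $p$ has real coefficients and $\alpha$ is real, then $|p(\alpha+\mathrm ir)|=|p(\alpha-\mathrm ir)|$ for all real $r$. At a non-real root this symmetry fails. The relative size of the failure stays bounded below as the root approaches the real axis.

**Lemma 2.** *Let $p$ be a real monic polynomial of degree $n$, with a root $\alpha=a+\mathrm ib$ where $b>0$. Put $\gamma=1/(128n^4)$. There is $r_0\in[\gamma b,17n^2b]$ such that*

$$
|p(\alpha+\mathrm ir)|^2\ge\Big(1+\frac1{16n^2}\Big)|p(\alpha-\mathrm ir)|^2
\qquad\text{for } r_0\le r\le(1+\gamma/2)r_0 .
$$

*Proof.* The function $g(s)=|p(a+\mathrm is)|^2$ is an even polynomial of degree $2n$ with $g(b)=0$. Let $m(Y)=\max_{|s|\le Y}g(s)$. By Markov's inequality, $|g'|\le4n^2m(Y)/Y$ on $[-Y,Y]$. Hence

$$0<m(b)\le4n^2b\,m(Y)/Y\qquad\text{for }Y\ge b.$$

With $K=8n^2$ we obtain $m((2K+1)b)\ge4m(b)$. So some $Y\in\{3b,5b,\dots,(2K+1)b\}$ satisfies

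$$m(Y)\ge4^{1/K}m(Y-2b)\ge(1+1/K)\,m(Y-2b).$$

Choose $s^*\in[0,Y]$ with $g(s^*)=m(Y)$. For $s\in[s^*-\gamma Y,s^*]$, Markov's inequality gives

$$
g(s)\ge\Big(1-\frac1{4K}\Big)m(Y)\ge\Big(1+\frac1{2K}\Big)m(Y-2b).
$$

In particular this interval avoids $[-b,b]$, so it lies in $(b,Y]$. Put $r=s-b$. Then $|p(\alpha+\mathrm ir)|^2=g(s)$, while $|p(\alpha-\mathrm ir)|^2=g(2b-s)\le m(Y-2b)$.

The claimed inequality therefore holds on an interval of values $r$ that has length $\gamma Y$ and lies in $(0,Y]$. Its midpoint serves as $r_0$. ∎

### 3.3 Sorting the Real Roots

Let $p$ be real and monic, of degree $n\le\lambda$, with coefficients bounded by $2^\lambda$. Its roots have modulus less than $\Lambda=2^{\lambda+1}$. List its real roots in decreasing order and pad the list to length $n$ with copies of $-\Lambda$. Denote the $k$-th entry by $\operatorname{root}_k(p)$.

**Proposition 1.** *For each $k\le n$ there is a fraction of poly size in the coefficients of $p$ that is within $2^{-\lambda}$ of $\operatorname{root}_k(p)$ whenever the $n$ complex roots of $p$ are pairwise at least $2^{-\lambda}$ apart.*

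*Proof.* We move the non-real roots to $-\Lambda$, keep the real ones in place, and sort.

Take $A/B$ from Lemma 1, with accuracy $2^{-\lambda-2}$ on $[-\Lambda,\Lambda]^n$. Both polynomials are $2^{\rm poly}$-Lipschitz near this cube, and $B\ge1$ on it. So there is $\delta=2^{-\rm poly}<1$ with the following property. At any complex point within $\delta$ of a point $a$ of the cube, $|B|\ge1/2$ and $A/B$ is within $2^{-\lambda-1}$ of the $k$-th largest entry of $a$.

**A family of tests.** Let $r_1,\dots,r_J$ be the numbers $\pm(1+\gamma/2)^l$, $l\in\mathbb Z$, with modulus in $[\gamma2^{-\lambda-2},34n^2\Lambda]$. Then $J$ is poly. Put $Z=8n^2J$, and let

$$u\in\{1+l/Z:1\le l\le Z\},\qquad z\in\{l/Z:1\le l\le Z\}.$$

For an integer $L$ chosen below, define

$$
\zeta_j(\alpha)=\frac{p(\alpha+\mathrm iur_j)}{p(\alpha-\mathrm iur_j)},\qquad
G(\alpha)=1+\frac{\delta}{4\Lambda J}\sum_{j=1}^Jz^j\zeta_j(\alpha)^L,\qquad
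\Pi(\alpha)=-\Lambda+\frac{\alpha+\Lambda}{G(\alpha)} .
$$

**Most tests succeed.** Fix $p$ with separated roots. For given roots $\alpha,\beta$ and given $j$, at most one $u$ satisfies $|\alpha-\beta-\mathrm iur_j|<|r_j|/(2Z)$. After discarding at most $Z/8$ values of $u$, we thus have $|p(\alpha-\mathrm iur_j)|\ge2^{-\rm poly}$ for all roots $\alpha$ and all $j$. Fix a remaining $u$.

If $\alpha$ is a real root, then all $|\zeta_j(\alpha)|=1$. Hence $|G(\alpha)-1|\le\delta/(4\Lambda)$ and $|\Pi(\alpha)-\alpha|\le\delta$.

If $\alpha$ is a non-real root, then $2^{-\lambda-1}\le|\operatorname{Im}\alpha|\le\Lambda$. Lemma 2, applied to $\alpha$ or $\bar\alpha$, provides $j$ with $|\zeta_j(\alpha)|^2\ge1+1/(16n^2)$. As a polynomial in $z$, $G(\alpha)$ therefore has a coefficient of modulus at least

$$
\frac{\delta}{4\Lambda J}\Big(1+\frac1{16n^2}\Big)^{L/2}. \tag{3}
$$

Suppose that $|G(\alpha)|\le2\Lambda/\delta$ at $J+1$ grid values of $z$. Lagrange interpolation then bounds every coefficient by $(2\Lambda/\delta)(J+1)(2Z)^J$. We choose $L$ to be poly and so large that (3) exceeds this bound. Thus, for all but $J$ values of $z$, we have $|G(\alpha)|>2\Lambda/\delta$ and $|\Pi(\alpha)+\Lambda|\le\delta$.

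The non-real roots exclude at most $nJ\le Z/8$ values of $z$. So more than $3/4$ of the pairs $(u,z)$ remain. Call them *good*. For a good pair, $(\Pi(\alpha_1),\dots,\Pi(\alpha_n))$ is within $\delta$ of a permutation of the padded list.

**Eliminating the roots.** Write $\Pi=U/V$, where

$$V(\alpha)=G(\alpha)\prod_jp(\alpha-\mathrm iur_j)^L.$$

Both $U$ and $V$ are polynomials of poly size in $\alpha$ and the coefficients of $p$. Evaluate $A$ and $B$ at $(\Pi(\alpha_1),\dots,\Pi(\alpha_n))$, and multiply both by $\prod_lV(\alpha_l)^d$, where $d=\max(\deg A,\deg B)$.

The results are polynomials that are symmetric in the roots. By the Fact, they equal complex polynomials $A_{u,z},B_{u,z}$ of poly size in the coefficients alone. For a good pair, $|B_{u,z}|\ge2^{-\rm poly}$, and $A_{u,z}/B_{u,z}$ is within $2^{-\lambda-1}$ of $\operatorname{root}_k(p)$.

For a large enough constant $W=2^{\rm poly}$, the fraction

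$$
\frac{W\operatorname{Re}(A_{u,z}\overline{B_{u,z}})}{1+W|B_{u,z}|^2}
$$

has error at most $\frac34 2^{-\lambda}$ at every good pair. Voting over all pairs completes the proof. ∎

The separation hypothesis can be met by perturbing the constant term.

**Lemma 3.** *Let $p$ be as above, with no assumption on separation. Let $\Xi\subset[-2^\lambda,2^\lambda]$ have its points at least $2^{-\lambda}$ apart. For all but at most $n$ values $\xi\in\Xi$, the $n$ roots of $p-\xi$ are pairwise at least $2^{-\rm poly}$ apart.*

*Proof.* Let $\beta_1,\dots,\beta_{n-1}$ be the roots of $p'$. For each $l$, at most one $\xi$ has $|p(\beta_l)-\xi|<2^{-\lambda-1}$. For any other $\xi$, the roots $\alpha_j$ of $p-\xi$ satisfy

$$
\prod_{j\ne k}|\alpha_j-\alpha_k|=n^n\prod_l|p(\beta_l)-\xi|\ge2^{-(\lambda+1)n}.
$$

Every factor on the left is at most $2^{\lambda+3}$, so every factor is at least $2^{-\rm poly}$. ∎

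## 4 Volterra Quotients of BB-STL Formulas

**Theorem 1.** *There is an absolute constant $\kappa$ such that every formula $\varphi$ of Section 2.1, with horizon $T$ and Since-depth $h$, satisfies*

$$
N(\varphi,\varepsilon)\le\Big(2^h\,|\varphi|\,\big(T\,\Omega_\varphi(\varepsilon/64)+\log(1/\varepsilon)\big)\Big)^{\kappa}.
$$

*The two series can be chosen with integrable Volterra kernels, and they are causal if the atoms are.*

Composing one approximation per operation would put the depth of the formula into the exponent. We instead compute the switching times of the atoms, and treat the entire formula as one Boolean function of comparisons between them.

### 4.1 Which Comparisons Determine the Verdict?

Give each leaf $\ell$ of $\varphi$ real *switching times* $t_{\ell,1},\dots,t_{\ell,d}$, and declare it true on

$$S_\ell=\{t:\ \#\{k:t_{\ell,k}>t\}\text{ is even}\}.$$

Number all the switching times as $t_1,\dots,t_D$, and put $t_0=0$.

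**Lemma 4.** *There is a set $\Delta\subset[-T,T]$, depending only on $\varphi$, with $|\Delta|\le4^{h+1}|\varphi|^4$, such that the truth value of $\varphi$ at time 0 is determined by the signs of $t_i-t_j-\delta$ for $i\ne j$ and $\delta\in\Delta$.*

*Proof.* The truth set of each subformula $\psi$ is a finite union of intervals. We construct sets $L_\psi,R_\psi\subset[0,T]$ such that the finite left endpoints of its components have the form $t_i+\delta$ with $\delta\in L_\psi$, and likewise for right endpoints and $R_\psi$.

For a leaf take $L=R=\{0\}$. Negation exchanges $L$ and $R$. Conjunction and disjunction take unions. The operation $\mathsf O_{[a,b]}$ sends $(L,R)$ to $(L+a,R+b)$, and $\mathsf H_{[a,b]}$ sends it to $(L+b,R+a)$.

The truth set of $\psi_1\mathsf S_{[a,b]}\psi_2$ is the union of the sets

$$U\cap\big((V\cap[\inf U,\infty))+[a,b]\big),$$

where $U$ and $V$ range over the components for $\psi_1$ and $\psi_2$ respectively. When $a=0$, the sets $V$ themselves are also included. So we may take

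$$L=(L_1\cup L_2)+a,\qquad R=R_1\cup R_2\cup(R_2+b).$$

By induction, $|L_\psi|+|R_\psi|$ is at most $2^{h+1}$ times the number of leaves of $\psi$. The union $E$ of all these sets thus has at most $2^{h+1}|\varphi|^2$ elements, and $0\in E$.

All these interval operations can be carried out symbolically, including the tracking of open and closed ends, once the order of the points $t_i+\delta$, $\delta\in E$, is known. So can the final test at time 0. Points with the same index $i$ have a fixed order. Hence $\Delta=E-E$ suffices. ∎

### 4.2 Proof of Theorem 1

Rescale time so that $T=1$. This preserves the product of horizon and bandwidth. Put

$$\eta=\varepsilon/8,\qquad \Omega=\Omega_\varphi(\varepsilon/64)+1,\qquad 
\lambda=\lceil2^h|\varphi|(\Omega+\log(1/\varepsilon))\rceil .$$

By time invariance, it suffices to approximate $\rho=\rho_\varphi(x)(0)$.

**Step 1: a linear filter bank.** Let $y_\ell=f*x$ be the measurement at leaf $\ell$. It is within $\eta/8$ of $g*x$, where $g$ has spectrum in $[-\Omega,\Omega]$ and $\|g\|_1\le2$. Bernstein's inequality bounds the $n$-th derivative of $g*x$ by $2\Omega^n$.

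Take $n=\lceil e\Omega+\log(16/\eta)\rceil$. On $[-1,0]$, the Taylor polynomial of degree $n-1$ of $g*x$ at $-1/2$ has error at most

$$2(\Omega/2)^n/n!\le2^{1-n}\le\eta/8.$$

So $y_\ell$ is within $\eta/4$ of a polynomial of degree less than $n$.

Let $q_\ell$ be the de la Vallée Poussin mean of the Chebyshev series of $y_\ell$ on $[-1,0]$. This linear operation has norm at most 3, reproduces polynomials of degree at most $n$, and outputs degree less than $2n$ [11]. Hence

$$|q_\ell-y_\ell|\le\eta\quad\text{on }[-1,0].$$

Let $c$ be the vector of all monomial coefficients of all the $q_\ell$. Then $\|c\|\le2^{\rm poly}$. Each entry is an integral of some $y_\ell$ over $[-1,0]$ against an integrable weight. It is therefore the output at time 0 of a linear filter applied to $x$. This filter has an integrable impulse response, and is causal if $f$ is.

**Step 2: comparing robustness with a threshold.** We construct a real polynomial $Q(\theta,c)$ of poly size such that, for every signal and every $\theta\in[-4,4]$,

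$$
\theta<\rho-4\eta\ \Longrightarrow\ Q\ge1,\qquad\quad
\theta>\rho+4\eta\ \Longrightarrow\ Q\le-1. \tag{4}
$$

Let $s_\ell=1$ if leaf $\ell$ lies under an even number of negations, and $s_\ell=-1$ otherwise. By structural induction, replacing each $y_\ell$ by $y_\ell-s_\ell\theta$ changes the robustness to $\rho-\theta$. Put $d=2n$ and

$$z_\ell(t)=q_\ell(t)-s_\ell\theta-\xi+(t/2)^d,$$

where $\xi$ ranges over the multiples of $\eta/(8|\varphi|d)$ in $(0,\eta]$. On $[-1,0]$, $z_\ell$ is within $3\eta$ of $y_\ell-s_\ell\theta$. The polynomial $2^dz_\ell$ is monic. By Lemma 3, at least $7/8$ of the values $\xi$ give every $z_\ell$ roots that are $2^{-\rm poly}$ apart.

Fix $\nu=2^{-\rm poly}\le1$ such that $\nu|z_\ell'|\le\eta$ on $[-2,1]$ for all signals, $\theta$ and $\xi$. Apply Proposition 1, with a larger poly parameter, to each $2^dz_\ell$. We obtain fractions $\tilde t_1,\dots,\tilde t_D$ in $(\theta,c)$. For the values of $\xi$ just described, they are within $\nu/2$ of the padded lists of real roots. The padding value is at most $-8$.

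To avoid ties, let $X=(D+1)^2|\Delta|$ and $\tau_0=\nu/(16DX)$, and set

$$t_i=\tilde t_i+i\tau\quad(1\le i\le D),\qquad \tau\in\{\tau_0,2\tau_0,\dots,8X\tau_0\}.$$

Each time moves by at most $\nu/2$. For a given triple $(i,j,\delta)$ with $i\ne j$, at most one $\tau$ has $|t_i-t_j-\delta|<\tau_0/2$. So, for each $(\theta,c)$, more than $3/4$ of the pairs $(\xi,\tau)$ have both separated roots and all comparisons at least $\tau_0/2$ in modulus. Call these pairs good.

Consider a good pair and a time $t\in[-1,0]$ with $|y_\ell(t)-s_\ell\theta|>4\eta$. Then $|z_\ell(t)|>\eta$, so $z_\ell$ has no real root within $\nu$ of $t$. The number of switching times of leaf $\ell$ after $t$ therefore equals the number of real roots after $t$. These roots are simple and the leading coefficient is positive. Consequently

$$t\in S_\ell\iff z_\ell(t)>0\iff y_\ell(t)-s_\ell\theta>0 .$$

Agreement between truth value and sign, at robustness values outside $[-4\eta,4\eta]$, is preserved by negation, suprema and infima. This is the usual soundness induction [12]. Thus, if $|\rho-\theta|>4\eta$, the formula holds at time 0 on the sets $S_\ell$ exactly when $\rho>\theta$.

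By Lemma 4, this truth value is a Boolean function of at most $X$ bits $\mathbf 1_{t_i-t_j-\delta>0}$. Define it arbitrarily on bit patterns that cannot occur, and let $\Phi$ be its multilinear extension. Then $\Phi$ has size $O(X)$. On the unit cube, it takes values in $[0,1]$ and is 1-Lipschitz in each variable.

Substitute $H_\mu(t_i-t_j-\delta)$ for the bits, with $\mu$ poly and large enough. The result is a fraction of poly size with values in $[0,1]$. By (2), it is within $1/9$ of the truth value at every good pair.

Let $A/B$ be the average of these fractions over all $(\xi,\tau)$. It is at least $2/3$ if $\theta<\rho-4\eta$, and at most $1/3$ if $\theta>\rho+4\eta$. Since $B\ge1$, the polynomial $Q=6A-3B$ satisfies (4).

**Step 3: solving for the threshold.** Choose an odd poly integer $m\ge3$ with $m>\deg Q$, so large that

$$(|\theta|/3)^m>|Q(\theta,c)|+1\qquad\text{for all }|\theta|\ge4$$

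and all signals. This is possible because $|Q(\theta,c)|\le2^{\rm poly}|\theta|^{\deg Q}$ in that range. Consider

$$P_\xi(\theta)=(\theta/3)^m-Q(\theta,c)-\xi,\qquad \xi\in\{l/(16m):1\le l\le4m\}.$$

Since $|\rho|\le1$, (4) shows that $P_\xi>0$ on $(\rho+4\eta,4]$ and $P_\xi<0$ on $[-4,\rho-4\eta)$. There are no real roots outside $[-4,4]$. So $P_\xi$ has a real root, and all its real roots are within $4\eta$ of $\rho$.

By Lemma 3, the monic polynomial $3^mP_\xi$ has separated roots for at least $3/4$ of the values $\xi$. For these, Proposition 1 gives its largest real root within $\eta$. Voting over $\xi$ produces one fraction in $c$, of poly size, that is within $6\eta<\varepsilon$ of $\rho$.

Its numerator and denominator are polynomials in the outputs of the filters of Step 1. They are therefore Volterra series of poly order, with the stated properties. The number of nested stages did not depend on $\varphi$, so the exponent is absolute. ∎

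The construction also has a frequency-domain consequence. If all kernels have spectrum in $[-\Omega,\Omega]$, then so do the filter outputs. Both $\mathcal Ax$ and $\mathcal Bx$ then have spectrum in $[-N\Omega,N\Omega]$, where $N$ is their order. For a fixed formula, the verdict at margin $\varepsilon$ is thus the sign of a signal whose bandwidth is polylogarithmic in $1/\varepsilon$.

## 5 Lower Bounds: Two-Tone Tests of Temporal Logic

In this section $f$ is a kernel with $F(0)=\int f\ne0$, and $T>0$. We use a slow tone to steer the monitor to a chosen time, where it reads a fast tone.

Choose $\omega_0>0$ with $\omega_0T\le\pi$ and $|F(\omega_0)|\ge|F(0)|/2$. Put $\gamma=|F(0)|/6$. For a fixed $b\in[-1,1]$ and any real $u$, the *slow tone*

$$y_u(t)=\gamma\big(\cos(\omega_0(t-u))-b\big)$$

is the measurement of a signal $x_u$, a sinusoid plus a constant, with $\|x_u\|\le\frac13+\frac16=\frac12$. This signal is an affine function of $\cos\omega_0u$ and $\sin\omega_0u$.

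Fix a signal $v$ with $\|v\|\le1/2$. For a series $\mathcal A$ of order $N$, the value $\mathcal A(x_u+v)(0)$ is a trigonometric polynomial of degree at most $N$ in $\omega_0u$. It has at most $2N$ sign changes on an interval of length $T$. This gives the following rule.

> **Counting rule.** If $\rho_\varphi(x_u+v)(0)$ is alternately at least $\varepsilon$ and at most $-\varepsilon$ at $m$ increasing values of $u$ in an interval of length $T$, then $N_\pm(\varphi,\varepsilon)\ge(m-1)/2$.

### 5.1 Small Bandwidth Is Necessary

**Theorem 2.** *Let $\int f\ne0$, $T>0$ and $s>0$. If $N_\pm(\mathsf O_{[0,T]}p_f,\varepsilon)=O(\log^s(1/\varepsilon))$, then $\Omega_f(\varepsilon)=O(\log^s(1/\varepsilon))$.*

*Proof.* Write $\varphi=\mathsf O_{[0,T]}p_f$ and take $b=1$. For $t,u\in[-T,0]$ we have $y_u(t)\le-\beta(t-u)^2$, where $\beta=2\gamma\omega_0^2/\pi^2$. Also $y_u(u)=0$. So if $w=f*v$ is $L$-Lipschitz, then

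$$w(u)\le\rho_\varphi(x_u+v)(0)\le w(u)+L^2/(4\beta). \tag{5}$$

Choose a Schwartz function $\chi$ whose Fourier transform is real, even and supported in $[-1,1]$, with integer translates summing to 1. Put

$$\chi_j(t)=\chi(t)e^{\mathrm ijt},\qquad g_j=\|f*\chi_j\|_1=g_{-j}.$$

We show that the narrow-band gains $g_j$ decay quickly.

Fix $j\ge1$ with $g_j>0$, and let $t_0=-T/2$. By duality there is a continuous complex function $z$ with $\|z\|\le1$ such that $W=f*\chi_j*z$ satisfies $|W(t_0)|\ge g_j/2$. Also $\|W\|\le g_j$. The envelope $E(t)=e^{-\mathrm ijt}W(t)$ has spectrum in $[-1,1]$, so $\|E'\|\le g_j$ and $\|W'\|\le(j+1)g_j$.

For $|t-t_0|\le\min(1/4,T/2)$, we have $|E(t)-E(t_0)|\le g_j/4$. The times at which $e^{\mathrm ijt}E(t_0)$ is real are spaced $\pi/j$ apart. At those in this interval, $\operatorname{Re}W$ is alternately at least $g_j/4$ and at most $-g_j/4$.

Set

$$
a_j=\min\left\{\frac{g_j}{8\|\chi\|_1},\ \frac{\beta}{8(j+1)^2}\right\},\qquad
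v=\frac{4a_j}{g_j}\operatorname{Re}(\chi_j*z).
$$

Then $\|v\|\le1/2$. At the times just described, $w=f*v$ is alternately at least $a_j$ and at most $-a_j$. It is Lipschitz with constant $L=4a_j(j+1)$, and $L^2/(4\beta)\le a_j/2$. By (5) and the counting rule,

$$N_\pm(\varphi,a_j/2)\ge cj-1,$$

where $c>0$ depends only on $T$.

The hypothesis now forces $a_j\le C\exp(-c'j^{1/s})$ for large $j$. The second term in the definition of $a_j$ decays only polynomially. Hence $g_j\le C'\exp(-c'j^{1/s})$.

The series $\sum_{j\in\mathbb Z}f*\chi_j$ therefore converges in $L^1$, and comparing Fourier transforms shows that its sum is $f$. Its partial sum over $|j|\le J$ is real, has spectrum in $[-J-1,J+1]$, and has error $O(\exp(-c''J^{1/s}))$. This proves the claim. ∎

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *For a kernel with $\int f\ne0$, the following are equivalent.*

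1. *$\Omega_f(\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$.*
2. *For every formula $\varphi$ over $p_f$, $N(\varphi,\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$.*
3. *For some $T>0$, $N_\pm(\mathsf O_{[0,T]}p_f,\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$.*

### 5.2 A Monitor That Needs Order $1/\varepsilon$ Despite Division

**Theorem 3.** *Let $\int f\ne0$, $T>0$ and $\psi=\mathsf O_{[0,T]}\mathsf H_{[0,T]}p_f$. There is $\beta>0$, depending only on $f$ and $T$, such that for every integer $k\ge1$ and $\omega=2\pi k/T$,*

$$\varepsilon\le\min\{|F(\omega)|/2,\ \beta/\omega\}\quad\Longrightarrow\quad N_\pm(\psi,\varepsilon)\ge k .$$

*In particular, for the first-order low-pass kernel $f(t)=e^{-t}\mathbf 1_{t\ge0}$, there is $c_T>0$ with $N(\psi,\varepsilon)\ge N_\pm(\psi,\varepsilon)\ge c_T/\varepsilon$ for all small $\varepsilon$.*

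*Proof.* The robustness at time 0 is the maximum, over closed windows of length $T$ in $[-2T,0]$, of the minimum of the measurement on the window. These windows are

$$I_u=[u-T/2,u+T/2],\qquad u\in[-3T/2,-T/2].$$

Take $b=\cos(\omega_0T/2)$. Then $y_u$ is concave on $I_u$ and vanishes at its endpoints. So, with $\beta=2\gamma(1-b)/T$,

$$y_u(t)\ge\beta\operatorname{dist}(t,\partial I_u)\qquad\text{for }t\in I_u.$$

The fast tone $w(t)=\varepsilon\cos\omega t$ is the measurement of a signal $v$ with $\|v\|=\varepsilon/|F(\omega)|\le1/2$. It takes equal values at the two endpoints of $I_u$. There are $2k+1$ values of $u$ at which this common value is alternately $\varepsilon$ and $-\varepsilon$.

Suppose the value is $\varepsilon$. Since $|w'|\le\varepsilon\omega\le\beta$, we have $y_u+w\ge\varepsilon$ throughout $I_u$. So the robustness is at least $\varepsilon$.

Suppose the value is $-\varepsilon$. All windows have the same length and contain $-T$, so each contains an endpoint of $I_u$. At that endpoint $y_u+w=-\varepsilon$. So the robustness is at most $-\varepsilon$.

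The counting rule gives $N_\pm\ge k$. For the low-pass kernel, $|F(\omega)|=(1+\omega^2)^{-1/2}$, so $k$ can be taken proportional to $1/\varepsilon$. ∎

### 5.3 How Much Does Division Gain?

Let $x_0$ be a signal with measurement $\gamma\sin(\omega_0(t+T/2))$. For $\varphi=\mathsf O_{[0,T]}p_f$ and $|u|\le1$,

$$\rho_\varphi(ux_0)(0)=\gamma\sin(\omega_0T/2)\,|u|.$$

On $[-1,1]$, polynomials of degree $N$ approximate $|u|$ with error at least $c/N$ [13]. For $N\ge5$, rational functions of degree $N$ have error at least $\frac12e^{-9\sqrt N}$ [2].

Now let $f$ be a Gaussian, or a band-limited kernel of non-zero mean. For small $\varepsilon$, a single series for $\varphi$ needs order at least $c/\varepsilon$, whereas

$$c\log^2(1/\varepsilon)\le N(\varphi,\varepsilon)\le C\log^\kappa(1/\varepsilon).$$

The gain is compatible with causality. By (1), every fixed formula over the causal bump of Section 2.3 has a causal quotient of order $O(\log^{2\kappa}(1/\varepsilon))$.

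## 6 Conclusions

On signals of bounded amplitude, one division reduces the Volterra order of every fixed BB-STL monitor to a power of $\log(1/\varepsilon)$, provided its sensors have polylogarithmic essential bandwidth. For a sensor of non-zero mean, this condition is already necessary for the verdict of "Once $p$". A first-order low-pass sensor can force order at least $c/\varepsilon$.

Three questions remain open. We have not optimized $\kappa$, and the best exponent for Gaussian kernels lies somewhere between 2 and $\kappa$. We do not know whether the factor $2^h$ for nested Since operations is needed. Finally, our converse does not cover kernels of mean zero.
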